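\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}

\title{Exact Fluctuations and Limits of Parameter Estimation in Recurrent Tumor Evolution with Finite Carrying Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the density-dependent model of tumor recurrence of Leder, Wang and Zhang. It starts from $n$ sensitive cells, which have growth rate $\lambda_0<0$ and mutation rate $n^{-\alpha}$, and $n^\beta$ resistant cells, which have intrinsic growth rate $\lambda_1>0$. The known law of large numbers and consistent estimators require that $\alpha+\beta>1$ and that sensitive cells persist until recurrence. Without either condition, for all $\alpha,\beta\in(0,1)$, we show that the uniform relative errors of the deterministic approximations to the resistant population and to the pre-existing clone have exact order $n^{-\beta/2}$, and we find their limit laws. The four observables used in the earlier work give consistent estimators of $\alpha,\beta,\lambda_1$ throughout this range, and of $\lambda_0$ when $\min\{\alpha,1-\beta\}|\lambda_0|\le\lambda_1$. Beyond this threshold they do not determine $\lambda_0$, already in a submodel without sensitive births or resistant deaths. If the sizes of all resistant clones at recurrence are also observed, a statistic built from Laguerre polynomials estimates $|\lambda_0|/\lambda_1$ at a polynomial rate, with the density dependence unknown. This gives consistent estimators of all four parameters in the whole range. Strictly below the threshold, it also gives a polynomial rate for $\lambda_1$ in place of a logarithmic one.
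\end{abstract}

\noindent\textbf{Keywords:} Birth--death process; Cancer recurrence; Carrying capacity; Identifiability; Laguerre polynomials

\section{Introduction}

A tumor that shrinks under therapy often returns because resistant cells take the place of sensitive ones. Resistance may be present before treatment or be acquired during it, and the sensitive cells may or may not have been eliminated by the time of relapse. These alternatives are not known in advance for a given patient. It is therefore desirable that a method of inference from a recurrent tumor be valid in all of them.

Branching processes are a standard basis for such inference. Foo and Leder \cite{FL} obtained uniform path approximations for a declining population that escapes extinction by mutation. For that model, Leder, Sun, Wang and Zhang \cite{LSWZ} constructed consistent estimators from a single observation at recurrence, assuming that sensitive cells are still present. They estimate the ratio of the two growth rates from the number of clones and Simpson's index, and obtain polynomial rates for both growth rates. Nicholson and Antal \cite{NA} related the distribution of clone sizes to the growth of the population that seeds the clones. Recently, Ahmed, Foo and Leder \cite{AFL} derived confidence intervals for a fitness advantage from the driver site frequency spectrum. In these results, mutant cells divide at rates that do not depend on tumor size.

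When they do, the classical limit theorems \cite{EK} cover bounded time intervals, whereas recurrence takes a time of order $\log n$. For invasions from low density, Barbour, Hamza, Kaspi and Klebaner \cite{BHKK} showed that early noise acts as a random time shift. Bansaye, Erny and M\'el\'eard \cite{BEM} proved that the ratio of an invading population to its deterministic approximation tends to one, when the resident population is near equilibrium and there is no influx of mutants.

The closest work is that of Leder, Wang and Zhang \cite{LWZ}, whose model we adopt. It has a declining sensitive population, recurrent mutation, pre-existing resistance and an unspecified density-dependent birth rate. Their two theorems assume
\begin{equation}\label{old}
\alpha+\beta>1\qquad\text{and}\qquad \beta>1+\lambda_1/\lambda_0 ,
\end{equation}
so that pre-existing resistance dominates and sensitive cells persist. Their Theorem~1 shows that the relative error of the deterministic approximation is $o_P(n^{-u})$, with $u<\beta/2$ for the resistant population and $u<\min\{\beta/2,\alpha+\beta-1\}$ for the pre-existing clone. Their Theorem~2 gives consistent estimators of $\alpha,\beta,\lambda_0,\lambda_1$ from four observables.

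We strengthen both theorems. Theorem~\ref{thm:path} removes \eqref{old} for the two resistant populations and identifies the exact order and the limit law of both errors. Theorem~\ref{thm:four} extends estimation from the four observables to all parameter values for $\alpha,\beta,\lambda_1$, and up to an explicit threshold for $\lambda_0$. Theorem~\ref{thm:impossible} shows, in a submodel, that these observables cannot pass the threshold. Theorem~\ref{thm:clones} passes it by using the sizes of the resistant clones, from which the rate of decline of the sensitive cells can be recovered even after the last of them has died. When sensitive cells persist, it also estimates $\lambda_1$ at a polynomial rate.

The idea of estimating the ratio $|\lambda_0|/\lambda_1$ from clone sizes comes from \cite{LSWZ}. The moment formula used there relies on constant rates, and here a typical clone is born while the tumor is still crowded. We instead isolate the clones born while the tumor is small, by a test function made of Laguerre polynomials. The connection between these polynomials and linear birth--death processes is due to Karlin and McGregor \cite{KM}. Tuning by a pilot estimate is familiar from tail index estimation \cite{HW}.

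Section~\ref{sec:model} describes the model. Section~\ref{sec:results} states the results on the deterministic system, the stochastic system, the estimators and the lower bounds, in that order. Section~\ref{sec:scope} records what is left open. The proofs are in the appendices.

\section{Model}\label{sec:model}

Fix $\alpha,\beta\in(0,1)$ and $k>1$, and let $K=kn$ be the carrying capacity. The numbers of sensitive and resistant cells are $Z_0(t)$ and $Z_1(t)$, with $Z_0(0)=n$ and $Z_1(0)=\lfloor n^\beta\rfloor$. We write $X_\bullet=Z_\bullet/K$. A sensitive cell divides at rate $r_0\ge0$ and dies at rate $d_0$, where $\lambda_0=r_0-d_0<0$. It also produces a resistant cell at rate $n^{-\alpha}$, without being lost itself. A resistant cell divides at rate $\Phi(X_0+X_1)$ and dies at rate $d_1\ge0$.

\begin{assumption}\label{ass}
The function $\Phi:[0,\infty)\to[0,\infty)$ is Lipschitz and non-increasing, $\Phi(1)=d_1$, and $\Phi>d_1$ on $[0,1)$.
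\end{assumption}

This is implied by Assumption~2.1 of \cite{LWZ}, and it is in force throughout. Put $\phi=\Phi-d_1$, $r_1=\Phi(0)$ and $\lambda_1=\phi(0)>0$.

The descendants of the initial resistant cells form the pre-existing clone, of size $Z_\beta(t)$. The $i$th mutation founds a clone of size $B_i(t)$, which is zero before that mutation occurs. Let
\[
Z_\mu(t)=\sum_iB_i(t)=Z_1(t)-Z_\beta(t),\qquad I_n(t)=\#\{i:B_i(t)>0\}.
\]
The deterministic system is
\begin{equation}\label{ode}
\dot y_0=\lambda_0y_0,\qquad \dot y_1=\phi(y_0+y_1)y_1+n^{-\alpha}y_0,\qquad \dot y_\beta=\phi(y_0+y_1)y_\beta,
\end{equation}
with $y_\bullet(0)=X_\bullet(0)$. The deterministic and stochastic recurrence times are
\[
\zeta_n=\inf\{t:Ky_1(t)=n\},\qquad \gamma_n=\inf\{t:Z_1(t)=n\}.
\]
The four observables of \cite{LWZ} are
\[
\mathcal O_n=\big(\gamma_n,\ Z_0(\gamma_n),\ Z_\beta(\gamma_n),\ I_n(\gamma_n)\big).
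\]
The initial size $n$ is known. Our estimators do not use $\Phi$, $k$, $r_0$ or $d_1$. Two combinations of the parameters appear repeatedly:
\[
\kappa=\min\{\alpha,1-\beta\},\qquad \rho=|\lambda_0|/\lambda_1 .
\]
In this notation, \eqref{old} says that $\alpha+\beta>1$ and $\kappa\rho<1$.

Limits are taken as $n\to\infty$ with the parameters fixed. Positive constants $c,C$ do not depend on $n$ or $t$, and $f\asymp g$ means $cg\le f\le Cg$. The phrase ``with high probability'' means with probability tending to one.

\section{Theoretical Results}\label{sec:results}

\subsection{Asymptotic Behavior of the Deterministic System}

Let $b_n(t)=\Phi(y_0(t)+y_1(t))$ and $A_n(t)=\int_0^t(b_n(s)-d_1)\,ds$. Let $Y$ solve $\dot Y=\phi(Y)Y$ with $Y(0)=1/k$. The first result says that crowding changes the growth of a resistant lineage only by a bounded factor. The estimate for $\zeta_n$ is from \cite{LWZ}; we include a proof under Assumption~\ref{ass}.

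\begin{proposition}\label{prop:ode}
Fix $\delta>0$. Then $\lambda_1\zeta_n=\kappa\log n+O(1)$ and $y_1(\zeta_n+\delta)\to Y(\delta)<1$. For large $n$ and all $t\le\zeta_n+\delta$,
\[
c\le b_n(t)-d_1\le\lambda_1,\qquad 0\le\lambda_1t-A_n(t)\le C,\qquad y_1(t)\le Ce^{\lambda_1(t-\zeta_n)} .
\]
\end{proposition}
\noindent\emph{Proof:} See Section~\ref{app:ode}.

\subsection{Asymptotic Behavior of the Stochastic System}

Define
\[
b(t)=\Phi(e^{\lambda_0t}/k),\qquad A(t)=\int_0^t(b(s)-d_1)\,ds,\qquad J(t)=\int_0^te^{\lambda_0s-A(s)}\,ds .
\]
Let $U_\beta$ and $U_\mu$ be independent continuous centered Gaussian martingales with
\begin{align*}
\EE U_\beta(t)^2&=\int_0^t(b(s)+d_1)e^{-A(s)}\,ds,\\
\EE U_\mu(t)^2&=\int_0^t\Big((b(s)+d_1)J(s)e^{-A(s)}+e^{\lambda_0s-2A(s)}\Big)ds .
\end{align*}
Both variances have finite positive limits as $t\to\infty$. For $t\in(0,\infty]$ put
\[
U=\begin{cases}U_\beta,&\alpha+\beta>1,\\ (U_\beta+U_\mu)/(1+J),&\alpha+\beta=1,\\ U_\mu/J,&\alpha+\beta<1.\end{cases}
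\]
Let $W$ be a standard Brownian motion and $W^\circ$ a standard Brownian bridge.

\begin{theorem}\label{thm:path}
Let $\alpha,\beta\in(0,1)$, $\lambda_0<0<\lambda_1$ and $\delta>0$ be arbitrary. Write $\|g\|=\sup_{t\le\zeta_n+\delta}|g(t)|$ and $\chi_\delta=1-\phi(Y(\delta))/\lambda_1$.
\begin{enumerate}
\item[(i)] The resistant population satisfies
\[
n^{\beta/2}\Big\|\frac{X_1}{y_1}-1\Big\|\Rightarrow
\begin{cases}\sup_{t>0}|U(t)|,&\alpha+\beta\ge1,\\ \sup_{s\le1}|W^\circ(s)|,&\alpha+\beta<1.\end{cases}
\]
\item[(ii)] The pre-existing clone satisfies
\[
n^{\beta/2}\Big\|\frac{X_\beta}{y_\beta}-1\Big\|\Rightarrow
\begin{cases}\sup_{t>0}|U_\beta(t)|,&\alpha+\beta\ne1,\\
\max\big\{\sup_{t>0}|U_\beta(t)|,\ |U_\beta(\infty)-\chi_\delta U(\infty)|\big\},&\alpha+\beta=1.\end{cases}
\]
\item[(iii)] We have $\|X_0/y_0-1\|\to0$ in probability if and only if $\kappa\rho<1$. In that case $Ky_0(\zeta_n+\delta)\asymp n^{1-\kappa\rho}$ and
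\[
\sqrt{Ky_0(\zeta_n+\delta)}\,\Big\|\frac{X_0}{y_0}-1\Big\|\Rightarrow\sqrt{\frac{r_0+d_0}{|\lambda_0|}}\ \sup_{s\le1}|W(s)| .
\]
\item[(iv)] The recurrence time satisfies $n^{(1-\kappa)/2}(\gamma_n-\zeta_n)\Rightarrow-U(\infty)/\lambda_1$.
\end{enumerate}
\end{theorem}
\noindent\emph{Proof:} See Section~\ref{app:path}.
\medskip

Thus frequent mutation does not destabilize the deterministic approximation. When $\alpha+\beta<1$, the largest relative error in $X_1$ arises at times of order $n^{\alpha+\beta-1}$, when new mutants first become as numerous as the pre-existing cells. This is why the limit in (i) then involves none of the rates.

We next describe the clones at recurrence. The mean size of a surviving mutant clone is
\[
\bar B=\frac{Z_\mu(\gamma_n)}{I_n(\gamma_n)}=\frac{n-Z_\beta(\gamma_n)}{I_n(\gamma_n)},
\]
which is a function of $\mathcal O_n$.

\begin{proposition}\label{prop:obs}
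With high probability, each of
\[
I_n(\gamma_n)/n^{1-\alpha},\qquad \bar B/n^{\kappa},\qquad Z_\beta(\gamma_n)/n^{\beta+\kappa}
\]
lies in $[c,C]$, and $Z_\beta(\gamma_n)>\max_iB_i(\gamma_n)$.
\end{proposition}
\noindent\emph{Proof:} See Section~\ref{app:obs}.
\medskip

The pre-existing clone can therefore be recognized as the largest clone, even when it is a vanishing fraction of the tumor.

\subsection{Construction of Estimators}

An estimator is set equal to $1$ whenever its formula is undefined. From the four observables we form
\begin{equation}\label{est}
\begin{aligned}
\hat\alpha&=1-\log_nI_n(\gamma_n),&\qquad \hat\beta&=\log_n\frac{Z_\beta(\gamma_n)}{\bar B},\\
\hat\lambda_0&=\frac1{\gamma_n}\log\frac{Z_0(\gamma_n)\vee1}{n},&\hat\lambda_1&=\frac{\log\bar B}{\gamma_n}.
\end{aligned}
\end{equation}
Apart from the truncation at $1$, the estimators $\hat\alpha$ and $\hat\lambda_0$ are those of \cite{LWZ}. Under \eqref{old}, the other two agree with those of \cite{LWZ} up to $o_P(1/\log n)$, since then $\log(n/Z_\beta(\gamma_n))\sim Z_\mu(\gamma_n)/Z_\beta(\gamma_n)$. A change is needed when $\alpha+\beta<1$: by Proposition~\ref{prop:obs}, the estimator of $\beta$ in \cite{LWZ} then converges to $1-\alpha$.

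\begin{theorem}\label{thm:four}
For all $\alpha,\beta\in(0,1)$ and $\lambda_0<0<\lambda_1$, the errors of $\hat\alpha$, $\hat\beta$ and $\hat\lambda_1$ are $O_P(1/\log n)$. If $\kappa\rho\le1$, then
\[
\hat\lambda_0-\lambda_0=O_P\big(n^{-(1-\kappa\rho)/2}/\log n\big).
\]
\end{theorem}
\noindent\emph{Proof:} See Section~\ref{app:four}.
\medskip

Now suppose that the clone sizes $B_i(\gamma_n)$ are also observed, as an unordered collection. Let $L_j(x)=\sum_{l=0}^j\binom jl(-x)^l/l!$ be the Laguerre polynomials, and put
\[
P_0(x)=0,\qquad P_j(x)=x\sum_{l=0}^{j-1}L_l(x)=\sum_{l=1}^j\binom jl\frac{(-1)^{l-1}x^l}{(l-1)!} .
\]
With the weight $\omega(v)=(v-1)^5(2-v)^5$, define
\begin{equation}\label{S}
S(x)=\sum_i\int_1^2P_{B_i(\gamma_n)}(xv)\,\omega(v)\,dv .
\end{equation}

To see the purpose of $P_j$, let $B$ be geometric on $\{1,2,\dots\}$ with mean $H$. The generating function of the Laguerre polynomials gives $\EE P_B(x)=xHe^{-x(H-1)}$. Old clones have large $H$, so they are exponentially suppressed in the mean, although some of them are small by chance. We will show that $S(x)$ is nearly proportional to $x^{-\rho}$ on a wide range of $x$, whatever $\Phi$ is.

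For $z>0$, let $x(z)$ be the largest integer power of $2$ not exceeding $z/\bar B$, and let
\[
\varrho(z)=\log_2\frac{S(x(z))}{S(2x(z))}.
\]
We compute a pilot estimate, use it to choose $z$, and estimate again:
\[
\tilde\rho=\varrho\big(e^{\sqrt{\log n}}\big),\qquad
\hat z=\min\Big\{\bar B^{1/(1+\tilde\rho)},\ I_n(\gamma_n)^{1/(4\tilde\rho-(\tilde\rho\wedge1))}\Big\},\qquad
\hat\rho=\varrho(\hat z).
\]
Finally, set $\check\lambda_0=-\hat\rho\hat\lambda_1$ and $\check\lambda_1=-\hat\lambda_0/\hat\rho$. The following is our main statistical result.

\begin{theorem}\label{thm:clones}
Let $\alpha,\beta\in(0,1)$ and $\lambda_0<0<\lambda_1$ be arbitrary, and put
\[
\vartheta=\min\Big\{\frac{\kappa\rho}{1+\rho},\ \frac{(1-\alpha)\rho}{4\rho-(\rho\wedge1)}\Big\}>0 .
\]
\begin{enumerate}
\item[(i)] For every $u<\vartheta$, $n^u(\hat\rho-\rho)\to0$ in probability.
\item[(ii)] The estimator $(\hat\alpha,\hat\beta,\check\lambda_0,\hat\lambda_1)$ of $(\alpha,\beta,\lambda_0,\lambda_1)$ is consistent, with error $O_P(1/\log n)$.
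\item[(iii)] If $\kappa\rho<1$, then $n^u(\check\lambda_1-\lambda_1)\to0$ in probability for every $u<\min\{\vartheta,(1-\kappa\rho)/2\}$.
\end{enumerate}
\end{theorem}
\noindent\emph{Proof:} See Section~\ref{app:clones}.
\medskip

The second term in $\vartheta$ equals $(1-\alpha)/3$ for $\rho\le1$ and always exceeds $(1-\alpha)/4$. Part (iii) applies throughout the region \eqref{old}. By contrast, the estimator of $\lambda_1$ in \cite{LWZ} can have an error of exact order $1/\log n$ there; see \eqref{flat}.

\subsection{Limits of Estimation}

A lower bound for the model may be proved in any submodel. Fix $k>1$ and $z_1\in(1/k,1)$, and consider
\begin{equation}\label{sub}
r_0=d_1=0,\qquad \Phi(z)=\lambda_1\min\Big\{1,\frac{(1-z)^+}{1-z_1}\Big\}.
\end{equation}
Here $\alpha,\beta,\lambda_0,\lambda_1$ are the only unknowns.

\begin{theorem}\label{thm:impossible}
In the submodel \eqref{sub}, let $\Theta$ be a nonempty open set of values of $(\alpha,\beta,\lambda_0,\lambda_1)$ on which $\kappa\rho>1$.
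\begin{enumerate}
\item[(i)] No estimator based on $\mathcal O_n$ is consistent for $\lambda_0$ at every point of $\Theta$.
\item[(ii)] For each of $\alpha$, $\beta$ and $\lambda_1$, no estimator based on $\mathcal O_n$ has error $o_P(1/\log n)$ at every point of $\Theta$.
\end{enumerate}
\end{theorem}
\noindent\emph{Proof:} See Section~\ref{app:impossible}.
\medskip

Hence the threshold $\kappa\rho\le1$ in Theorem~\ref{thm:four} is sharp, and Theorem~\ref{thm:clones}(ii) needs data beyond $\mathcal O_n$. The last result shows that the first term in $\vartheta$ is unavoidable when $\Phi$ is unknown.

\begin{proposition}\label{prop:nadir}
Fix any parameters and any $\Phi$ satisfying Assumption~\ref{ass}. Let $\epsilon_n=cn^{-\kappa\rho/(1+\rho)}$ and $\Phi_n(z)=\Phi(z)+(\epsilon_n-z)^+$, so that $\Phi_n$ has intrinsic growth rate $\lambda_1+\epsilon_n$. If $c>0$ is small enough, then every estimator $\lambda_n^*$ based on the complete history up to $\gamma_n$ satisfies
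\[
\liminf_{n\to\infty}\max\Big\{\PP_\Phi\big(|\lambda_n^*-\lambda_1|\ge\tfrac{\epsilon_n}2\big),\ \PP_{\Phi_n}\big(|\lambda_n^*-\lambda_1-\epsilon_n|\ge\tfrac{\epsilon_n}2\big)\Big\}\ge\frac12 .
\]
\end{proposition}
\noindent\emph{Proof:} See Section~\ref{app:nadir}.
\medskip

The functions $\Phi_n$ satisfy Assumption~\ref{ass} with a common Lipschitz constant. The exponent in Theorem~\ref{thm:clones}(iii) matches this local lower bound whenever $\kappa\rho/(1+\rho)$ is the smallest of its three terms. For example, both equal $1/10$ when $\alpha=0.5$, $\beta=0.8$ and $\rho=1$.

\section{Scope of the Results}\label{sec:scope}

The results are asymptotic, and we make no claim about accuracy at a given tumor size. Theorem~\ref{thm:clones} uses the exact sizes of all clones, including small ones, so it does not cover detection limits or sequencing noise. We do not know whether the other two terms in the exponent of Theorem~\ref{thm:clones}(iii) are optimal. We also do not know whether clone sizes allow a rate faster than $1/\log n$ for $\alpha$ and $\beta$ when $\Phi$ is unknown.

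\appendix

\section{Proof of Proposition \ref{prop:ode}}\label{app:ode}

In all the proofs we write $\zeta=\zeta_n$, $\gamma=\gamma_n$, $T=\zeta+\delta$ and
\[
m=\lfloor n^\beta\rfloor,\qquad N=n^{1-\alpha},\qquad M=m+N\asymp n^{1-\kappa}.
\]

Since $\phi\le\lambda_1$, we have $y_1(t)\le Cn^{-\kappa}e^{\lambda_1t}$. Thus $y_1\to0$ locally uniformly and $\zeta\to\infty$. Choose $t_0$ with $y_0(t_0)\le(1-1/k)/2$. Then $y_0+y_1\le1/k+o(1)$ on $[0,t_0]$, and $y_0+y_1\le(1+1/k)/2$ on $[t_0,\zeta)$. Hence $\dot y_1\ge cy_1$ before $\zeta$, and $\zeta<\infty$.

As $y_0(\zeta)\to0$, Gronwall's inequality gives $y_1(\zeta+\cdot)\to Y$ uniformly on $[0,\delta]$. Also $Y<1$, because $1$ is an equilibrium of a locally Lipschitz equation. So $y_0+y_1\le1-c$ and $b_n-d_1\ge c$ on all of $[0,T]$. It follows that $\int_0^Ty_1\le y_1(T)/c\le C$, and then
\[
0\le\lambda_1t-A_n(t)\le C\int_0^T(y_0+y_1)\,ds\le C .
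\]
Variation of constants now gives, on $[0,T]$,
\begin{equation}\label{w}
Ky_\beta=me^{A_n},\qquad Ky_1=we^{A_n},\qquad w(t):=m+N\int_0^te^{\lambda_0s-A_n(s)}ds\asymp m+N(t\wedge1).
\end{equation}
At $t=\zeta$ this yields $n\asymp Me^{\lambda_1\zeta}$, and the remaining assertions follow. \qed

We also note that $b_n\to b$ and $A_n\to A$ locally uniformly. By dominated convergence, $\|(w-m)/N-J\|\to0$.

\section{Proof of Theorem \ref{thm:path}}\label{app:path}

We use the following form of the martingale central limit theorem \cite[Theorem 7.1.4]{EK}. Suppose that vector martingales start at zero and have jumps bounded by a deterministic sequence tending to zero. Suppose also that their predictable brackets are continuous and converge in probability, at each time, to a continuous deterministic function. Then they converge weakly, locally uniformly, to the continuous Gaussian martingale with that bracket.

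\subsection*{Sensitive cells}

The process $X_0/y_0-1$ is a martingale with bracket $(r_0+d_0)\int_0^tX_0/(Ky_0^2)\,ds$. By Doob's inequality,
\begin{equation}\label{doob0}
\EE\sup_{s\le t}|X_0(s)/y_0(s)-1|^2\le C/(Ky_0(t)).
\end{equation}
Proposition~\ref{prop:ode} gives $Ky_0(T)\asymp n^{1-\kappa\rho}$. Suppose $\kappa\rho<1$, and multiply the martingale by $\sqrt{Ky_0(T)}$. Its jumps on $[0,T]$ then tend to zero, and by \eqref{doob0} its bracket is
\[
(1+o_P(1))\,\frac{r_0+d_0}{|\lambda_0|}\cdot\frac{e^{|\lambda_0|t}-1}{e^{|\lambda_0|T}-1}.
\]
Taking the last fraction as the time variable gives the limit in (iii). If $\kappa\rho\ge1$, then $\PP(Z_0(T)=0)\ge(1-e^{\lambda_0T})^n\ge c$, so the ratio does not converge to one. This proves (iii).

For all parameter values we have
\begin{equation}\label{eta}
\eta:=\sup_{t\ge0}|X_0-y_0|+\int_0^\infty|X_0-y_0|\,dt=O_P(n^{-1/2}).
\end{equation}
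Indeed, $\operatorname{Var}X_0(t)\le Cn^{-1}e^{\lambda_0t}$ controls the integral. Moreover, $X_0-y_0$ is the sum of $\lambda_0\int_0^t(X_0-y_0)\,ds$ and a martingale with variance at most $C/n$, which controls the supremum. Note that $n^{-1/2}=o(M^{-1/2})$.

\subsection*{Resistant cells: preliminary bounds}

Let $\tilde b=\Phi(X_0+X_1)$, $\tilde A(t)=\int_0^t(\tilde b-d_1)\,ds$ and $D=\tilde A-A_n$. The processes
\[
V_\beta=Z_\beta e^{-\tilde A}-m,\qquad V_\mu=Z_\mu e^{-\tilde A}-n^{-\alpha}\int_0^\cdot Z_0e^{-\tilde A}\,ds
\]
are local martingales without common jumps, and
\begin{equation}\label{brackets}
d\langle V_\beta\rangle=(\tilde b+d_1)Z_\beta e^{-2\tilde A}dt,\qquad
d\langle V_\mu\rangle=\big((\tilde b+d_1)Z_\mu+n^{-\alpha}Z_0\big)e^{-2\tilde A}dt .
\end{equation}
Put $V=V_\beta+V_\mu$ and $R(t)=kN\int_0^t(X_0e^{-\tilde A}-y_0e^{-A_n})\,ds$. By \eqref{w},
\begin{equation}\label{exact}
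\frac{X_\beta}{y_\beta}=e^D\Big(1+\frac{V_\beta}m\Big),\qquad \frac{X_1}{y_1}=e^D\Big(1+\frac{V+R}w\Big).
\end{equation}

Let $\tau=T\wedge\inf\{t:|D(t)|\ge1\}$. From now on the martingales are stopped at $\tau$. On $[0,\tau]$ we have $e^{-\tilde A(t)}\le Ce^{-\lambda_1t}$. Since $\tilde b\le r_1$, we also have $\EE Z_\beta(t)\le me^{\lambda_1t}$ and $\EE Z_\mu(t)\le CNe^{\lambda_1t}$. The expected densities of the stopped brackets are therefore at most $Cme^{-\lambda_1t}$ and $CNe^{-\lambda_1t}$. Hence
\begin{equation}\label{tails}
\EE\sup_{t\ge s}|V_\beta(t)-V_\beta(s)|^2\le Cme^{-\lambda_1s},\qquad
\EE\sup_{t\ge s}|V_\mu(t)-V_\mu(s)|^2\le CNe^{-\lambda_1s}.
\end{equation}
In particular $\|V\|=O_P(M^{1/2})$.

Let $D^*(t)=\sup_{s\le t}|D(s)|$. For $t\le\tau$,
\begin{equation}\label{R}
|R(t)|\le CN\int_0^te^{-\lambda_1s}(\eta+|D(s)|)\,ds\le Cw(t)(\eta+D^*(t)).
\end{equation}
Since $y_1/w=e^{A_n}/K$, it follows from \eqref{exact} that
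\begin{equation}\label{abs}
|X_1-y_1|\le Cy_1(\eta+D^*)+Cn^{-1}e^{\lambda_1t}\|V\| .
\end{equation}
The Lipschitz property of $\Phi$ and the bound $\int_0^Ty_1\le C$ now give
\[
D^*(t)\le C\eta+Cn^{-1}e^{\lambda_1t}\|V\|+C\int_0^ty_1D^*\,ds .
\]
Apply Gronwall's inequality and use $n\asymp Me^{\lambda_1\zeta}$. There is a tight sequence $\Xi_n$ such that
\begin{equation}\label{D}
D^*(t)\le\Xi_n\big(n^{-1/2}+M^{-1/2}e^{\lambda_1(t-\zeta)}\big),\qquad t\le\tau .
\end{equation}
So $\tau=T$ with high probability. Insert \eqref{D} in the first inequality of \eqref{R}. Since $M^{-1/2}e^{-\lambda_1\zeta}T\le Cn^{-1/2}$, we obtain
\begin{equation}\label{R2}
\|R/w\|+\|R\|/N=O_P(n^{-1/2}).
\end{equation}
Combining \eqref{tails} with \eqref{abs}--\eqref{R2} gives
\begin{equation}\label{lln}
\|\tilde b-b_n\|=O_P(M^{-1/2}),\qquad \Big\|\frac{Z_\beta e^{-\tilde A}}m-1\Big\|+\Big\|\frac{Z_\mu e^{-\tilde A}}N-J\Big\|=o_P(1).
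\end{equation}

\subsection*{Resistant cells: the martingale terms}

By \eqref{brackets} and \eqref{lln}, the brackets of $V_\beta/\sqrt m$ and $V_\mu/\sqrt N$ converge to those of $U_\beta$ and $U_\mu$. The jumps of $V_\beta$ and $V_\mu$ are bounded. Therefore
\begin{equation}\label{fclt}
(V_\beta/\sqrt m,\ V_\mu/\sqrt N)\Rightarrow(U_\beta,U_\mu),
\end{equation}
and \eqref{tails} extends this to the uniform topology on $[0,\infty]$. Put $G=V(T)/w(T)$. Then, jointly with \eqref{fclt},
\begin{equation}\label{G}
n^{(1-\kappa)/2}G\Rightarrow U(\infty),\qquad \sup_{\zeta/2\le t\le T}|V(t)/w(t)-G|=o_P(M^{-1/2}).
\end{equation}
If $\alpha+\beta\ge1$, then \eqref{fclt} also gives $\sqrt m\,\|V/w\|\Rightarrow\sup|U|$.

Suppose $\alpha+\beta<1$, and let $\varepsilon=m/N\to0$. By \eqref{brackets} and \eqref{lln}, $\langle V\rangle_{\varepsilon s}/m\to s$ in probability for each $s$; only the mutation term contributes. Hence $V(\varepsilon\,\cdot)/\sqrt m\Rightarrow W$. Also $w(\varepsilon s)/m\to1+s$ locally uniformly. Since $w$ increases, integration by parts gives, for $t\ge\varepsilon\ell$,
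\[
\frac{|V(t)|}{w(t)}\le\frac{|V(\varepsilon\ell)|}{w(\varepsilon\ell)}+2\sup_{\varepsilon\ell\le t'\le T}\Big|\int_{\varepsilon\ell}^{t'}\frac{dV}w\Big| .
\]
For fixed $\ell$ and large $n$, the second moment of the right side is at most
\[
\frac{CN\varepsilon\ell}{m^2(1+\ell)^2}+C\int_{\varepsilon\ell}^\infty\frac{Ne^{-\lambda_1t}\,dt}{(m+N(t\wedge1))^2}\le\frac C{m(1+\ell)} .
\]
Letting $\ell\to\infty$ shows that $\sqrt m\,\|V/w\|\Rightarrow\sup_{s\ge0}|W(s)|/(1+s)$. This has the law of $\sup|W^\circ|$, because the processes $W(s)/(1+s)$ and $W^\circ(s/(1+s))$ have the same law.

\subsection*{Resistant cells: the feedback term}

Let $\chi_n(t)=1-\phi(y_1(t))/\lambda_1$. We claim that
\begin{equation}\label{feedback}
\|D+\chi_nG\|=o_P(M^{-1/2}).
\end{equation}
Fix $\ell>0$. By \eqref{D} and $\chi_n\le Cy_1$,
\begin{equation}\label{early}
\sup_{t\le\zeta-\ell}|D+\chi_nG|\le\Xi_n'\big(n^{-1/2}+e^{-\lambda_1\ell}M^{-1/2}\big),
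\end{equation}
where $\Xi_n'$ is tight and does not depend on $\ell$.

The following estimates are uniform on $[\zeta-\ell,T]$. On this interval $y_0\to0$, and $y_1$ stays in a compact subset of $(0,1)$. Put $\tilde y=y_1e^D(1+G)$. By \eqref{exact}, \eqref{R2} and \eqref{G}, $X_1=\tilde y+o_P(M^{-1/2})$. The function $\tilde y$ is absolutely continuous, with derivative $\tilde y\,(\phi(X_0+X_1)+n^{-\alpha}y_0/y_1)$. The total density $\sigma=y_0+y_1$ solves
\[
\dot\sigma=\sigma\phi(\sigma)+y_0\big(\lambda_0+n^{-\alpha}-\phi(\sigma)\big).
\]
By \eqref{eta}, $\tilde\sigma=y_0+\tilde y$ solves the same equation with an additive error $o_P(M^{-1/2})$.

Let $H$ be a primitive of $1/(z\phi(z))$ on $(0,1)$. Then $\frac d{dt}H(\sigma)=1+y_0\Psi_n(\sigma)$, where the functions $\Psi_n$ are Lipschitz on compact subsets of $(0,1)$, uniformly in $n$. Since $\tilde\sigma-\sigma=O_P(M^{-1/2})$ and $y_0\to0$, the derivative of $H(\tilde\sigma)-H(\sigma)$ is $o_P(M^{-1/2})$. On the other hand,
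\[
H(\tilde\sigma)-H(\sigma)=\frac{D+G}{\phi(y_1)}+o_P(M^{-1/2})=\frac{D+\chi_nG}{\phi(y_1)}+\frac G{\lambda_1}+o_P(M^{-1/2}).
\]
Thus $(D+\chi_nG)/\phi(y_1)$ is constant on $[\zeta-\ell,T]$ up to $o_P(M^{-1/2})$. We have $c\le\phi(y_1)\le\lambda_1$, with $c$ independent of $\ell$. Using \eqref{early} at $t=\zeta-\ell$ and letting $\ell\to\infty$ proves \eqref{feedback}.

\subsection*{Conclusion}

By \eqref{exact}, \eqref{R2} and \eqref{feedback}, uniformly on $[0,T]$,
\begin{equation}\label{expansion}
\frac{X_1}{y_1}-1=\frac Vw-\chi_nG+o_P(M^{-1/2}),\qquad
\frac{X_\beta}{y_\beta}-1=\frac{V_\beta}m-\chi_nG+o_P(M^{-1/2}).
\end{equation}
On $[0,\zeta/2]$ we have $\chi_n\to0$ uniformly. On $[\zeta/2,T]$ the function $\chi_n$ increases within $[0,1]$ from $o(1)$ to $\chi_\delta+o(1)$. On this second interval, the two expressions in \eqref{expansion} equal $(1-\chi_n)G$ and $V_\beta(T)/m-\chi_nG$, up to $o_P(m^{-1/2})$.

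The first of these is largest in absolute value at $\zeta/2$, which proves (i). The second is largest in absolute value at one of the two endpoints, which proves (ii) when $\alpha+\beta=1$. In the other cases the endpoint $T$ does not increase the limit. Indeed, $\sqrt m\,G\to0$ in probability if $\alpha+\beta<1$, and $U=U_\beta$ if $\alpha+\beta>1$.

Finally, $\dot y_1\ge cy_1$ and (i) imply that $\gamma-\zeta\to0$ in probability. Since $X_1(\gamma)=y_1(\zeta)=1/k$, evaluating \eqref{expansion} at $\gamma$ gives
\[
(\phi(1/k)+o_P(1))(\zeta-\gamma)=\log\frac{X_1(\gamma)}{y_1(\gamma)}=\frac{\phi(1/k)}{\lambda_1}G+o_P(M^{-1/2}).
\]
Together with \eqref{G}, this proves (iv). \qed

\section{Proof of Proposition \ref{prop:obs}}\label{app:obs}

From now on take $\delta=1$. By \eqref{lln},
\begin{equation}\label{sizes}
Z_\beta(\gamma)=me^{\tilde A(\gamma)}(1+o_P(1)),\qquad Z_\mu(\gamma)=Ne^{\tilde A(\gamma)}(J(\infty)+o_P(1)),
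\end{equation}
and $e^{\tilde A(\gamma)}\asymp n^\kappa$ with high probability. For the three bounds it therefore suffices to show that $I_n(\gamma)\asymp N$ with high probability.

For $r\ge0$, write
\[
\G_rg(j)=rj\,(g(j+1)-g(j))+d_1j\,(g(j-1)-g(j)).
\]
If $F(t,j)$ is continuously differentiable in $t$ and $F(t,0)=0$, then
\begin{equation}\label{dynkin}
\sum_iF(t,B_i(t))=\int_0^tn^{-\alpha}Z_0F(s,1)\,ds+\int_0^t\sum_i(\partial_s+\G_{\tilde b(s)})F(s,B_i(s))\,ds+\mathcal M_t .
\end{equation}
Here $\mathcal M$ is a local martingale whose bracket has density at most
\begin{equation}\label{dynkinbr}
n^{-\alpha}Z_0F(t,1)^2+C\sum_{i:B_i>0}B_i\max_\pm|F(t,B_i\pm1)-F(t,B_i)|^2 .
\end{equation}

Given $Z_0$, the total number of mutations is Poisson with mean $n^{-\alpha}\int_0^\infty Z_0$. By \eqref{eta}, this number is $N(1/|\lambda_0|+o_P(1))$, which bounds $I_n(\gamma)$ from above.

By Proposition~\ref{prop:ode} and \eqref{lln}, there is $q\in(0,1)$ such that $q\tilde b\ge d_1$ on $[0,T]$ with high probability. For $F(j)=1-q^j$ we then have
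\[
\G_{\tilde b}F(j)=jq^{j-1}(1-q)(q\tilde b-d_1)\ge0 .
\]
The quantity \eqref{dynkinbr} is at most $n^{-\alpha}Z_0+CI_n(t)$, which has mean at most $CN$. Hence
\[
I_n(\gamma)\ge\sum_iF(B_i(\gamma))\ge(1-q)n^{-\alpha}\int_0^\gamma Z_0\,ds-O_P\big(\sqrt{N\log n}\big)=N\Big(\frac{1-q}{|\lambda_0|}+o_P(1)\Big).
\]

It remains to bound the largest mutant clone. For integers $p\ge2$ we have $\G_{\tilde b}j^p\le p\lambda_1j^p+C_pj^{p-1}$, and $\G_{\tilde b}j\le\lambda_1j$. Apply \eqref{dynkin} to $e^{-p\lambda_1t}j^p$, localize, and use induction on $p$. This gives $\EE\, e^{-p\lambda_1\sigma}\sum_iB_i(\sigma)^p\le C_p'N$ for all bounded stopping times $\sigma$. Thus $\max_iB_i(\gamma)=O_P(N^{1/p}n^\kappa)$, which is $o_P(n^{\beta+\kappa})$ for $p>1/\beta$. \qed

\section{Proof of Theorem \ref{thm:four}}\label{app:four}

We have $\lambda_1\gamma=\kappa\log n+O_P(1)$. The assertions on $\hat\alpha,\hat\beta,\hat\lambda_1$ follow by taking logarithms in Proposition~\ref{prop:obs}.

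If $\kappa\rho<1$, then $\hat\lambda_0-\lambda_0=\gamma^{-1}\log(X_0(\gamma)/y_0(\gamma))$ with high probability, and Theorem~\ref{thm:path}(iii) gives the rate. If $\kappa\rho=1$, then $Z_0(\gamma)=O_P(1)$ by \eqref{doob0}. Hence $\hat\lambda_0=-\lambda_1/\kappa+O_P(1/\log n)$, and $-\lambda_1/\kappa=\lambda_0$. \qed

\section{Proof of Theorem \ref{thm:clones}}\label{app:clones}

Fix $a$ with $0<a<\rho\wedge1$. We first bound the number of small clones. Let
\[
\Sigma(t)=e^{a\lambda_1t}\sum_{i:B_i(t)>0}B_i(t)^{-a}.
\]

\begin{lemma}\label{lem:small}
For every stopping time $\sigma\le\tau$, we have $\EE\Sigma(\sigma)\le CN$.
\end{lemma}

\begin{proof}
Let $p=\lambda_1/r_1\in(0,1]$, $e_z(j)=(1-pz)^j$ and $\pi(z)=z^a(1-z)^{-a}$. Define
\[
g(j)=-\frac1p\int_0^1\partial_ze_z(j)\,\pi(z)\,dz .
\]
A direct calculation gives $\G_{r_1}e_z=\lambda_1z(1-z)\partial_ze_z$ and $z(1-z)\pi'=a\pi$. Since $z(1-z)\pi(z)$ vanishes at $0$ and $1$, integration by parts yields $\G_{r_1}g=-a\lambda_1g$.

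We have $g(0)=0$ and, for $j\ge1$,
\begin{align*}
g(j)&=j\int_0^1(1-pz)^{j-1}\pi(z)\,dz,\\
g(j+1)-g(j)&=\int_0^1(1-pz)^{j-1}\big(1-(j+1)pz\big)\pi(z)\,dz .
\end{align*}
The range $z>1/2$ contributes an amount exponentially small in $j$. Rescaling $z$ by $j$ in the remaining range gives $g(j)\asymp j^{-a}$ and $j|g(j+1)-g(j)|\le C_0g(j)$. Consequently
\[
\G_{\tilde b}g\le\big(-a\lambda_1+C_0(r_1-\tilde b)\big)g .
\]
Let $\Lambda(t)=\int_0^t(r_1-\tilde b)\,ds=\lambda_1t-\tilde A(t)$, which lies in $[0,C]$ for $t\le\tau$. By \eqref{dynkin}, the product rule, localization and Fatou's lemma,
\[
\EE\Big[e^{a\lambda_1\sigma-C_0\Lambda(\sigma)}\sum_ig(B_i(\sigma))\Big]\le g(1)N\int_0^\infty e^{(a\lambda_1+\lambda_0)t}\,dt .
\]
The integral is finite because $a<\rho$.
\end{proof}

Next we solve the backward equation for the test function in \eqref{S}. For $x\in[e^{-\lambda_1\zeta},1]$ and $t\in[0,T]$, put
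\[
\xi=xe^{\lambda_1\zeta}\ge1,\qquad x_t=xe^{A_n(\zeta)-A_n(t)},\qquad h_t=\int_t^\zeta b_n(s)x_s\,ds,
\]
\[
F(t,j)=\int_1^2P_j(x_tv)\,e^{-vh_t}\omega(v)\,dv .
\]
Then $S(x)=\sum_iF(\zeta,B_i(\gamma))$. In the rest of this section, constants do not depend on $x$ or $j$. By Proposition~\ref{prop:ode},
\begin{equation}\label{xt}
x_t\asymp\xi e^{-\lambda_1t},\qquad e^{\lambda_0t}\asymp(x_t/\xi)^\rho,\qquad -\dot x_t\asymp x_t,\qquad |h_t|\le Cx_t,\qquad h_t\ge x_t-C .
\end{equation}
For the last bound, use $b_nx_t\ge-\dot x_t$ when $t\le\zeta$, and $x_t\le1$ when $t\ge\zeta$.

\begin{lemma}\label{lem:F}
We have $(\partial_t+\G_{b_n(t)})F=0$. For $j\ge1$ and $t\le T$,
\begin{equation}\label{incr}
|F(t,j\pm1)-F(t,j)|\le Cx_te^{-x_t/4}(1+jx_t)^{-2}.
\end{equation}
\end{lemma}

\begin{proof}
Comparison of coefficients gives, for $j\ge1$,
\[
P_j(z)-P_{j-1}(z)=zL_{j-1}(z),\qquad P_j'=jL_{j-1},\qquad j(L_j-L_{j-1})=-P_j .
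\]
Therefore
\[
\G_rP_j(z)=rjzL_j(z)-d_1jzL_{j-1}(z)=-rzP_j(z)+(r-d_1)zP_j'(z).
\]
Since $\dot x_t=-(b_n-d_1)x_t$ and $\dot h_t=-b_nx_t$, the backward equation follows.

For $j\ge0$, we have
\[
F(t,j+1)-F(t,j)=x_t\int_1^2f(v)\psi(v)\,dv,\qquad f(v)=L_j(x_tv),\quad \psi(v)=ve^{-vh_t}\omega(v).
\]
Laguerre's differential equation reads $\mathcal Df:=vf''+(1-x_tv)f'=-jx_tf$. Let $\mathcal D^*\psi=(v\psi)''-((1-x_tv)\psi)'$. The weight $\omega$ vanishes to fifth order at $1$ and $2$, so integration by parts gives
\[
(jx_t)^2\int_1^2f\psi\,dv=\int_1^2f\,(\mathcal D^*)^2\psi\,dv .
\]
By \eqref{xt}, $|\psi|+|(\mathcal D^*)^2\psi|\le C(1+x_t)^4e^{-vx_t}$ on $[1,2]$. We also use the classical bound $|L_j(z)|\le e^{z/2}$ for $z\ge0$ \cite[(7.21.3)]{Sz}. It follows that
\[
|F(t,j+1)-F(t,j)|\le Cx_t(1+x_t)^4e^{-x_t/2}(1+jx_t)^{-2}.
\]
Apply this at $j$ and at $j-1$, and use $1+jx_t\le(1+x_t)(1+(j-1)x_t)$, to obtain \eqref{incr}.
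\end{proof}

\begin{lemma}\label{lem:mean}
There are numbers $c_n\asymp1$, not depending on $x$, such that
\[
\int_0^\zeta e^{\lambda_0t}F(t,1)\,dt=c_n\xi^{-\rho}\Big(1+O\big((\xi^{-\rho}+x)\log n\big)\Big).
\]
\end{lemma}

\begin{proof}
Since $P_1(z)=z$, we have $F(t,1)=x_t\Omega(h_t)$, where $\Omega(h)=\int_1^2ve^{-vh}\omega(v)\,dv$. For $h\ge0$, $\Omega(h)$ is positive and $\Omega(h)+|\Omega'(h)|\le Ce^{-h}$.

Let $\epsilon(t)=e^{\lambda_0t}+e^{\lambda_1(t-\zeta)}$, so that $0\le r_1-b_n(t)\le C\epsilon(t)$. The two terms of $\epsilon$ are equal at $t_*=\zeta/(1+\rho)$. Hence $\epsilon(t_*)\le2\epsilon(t)$ for all $t$, and $|\int_{t_*}^t\epsilon|\le C\epsilon(t)$. Define
\[
\bar x_t=x_{t_*}e^{-\lambda_1(t-t_*)}=\theta_n\xi e^{-\lambda_1t},
\]
where $\theta_n\asymp1$ does not depend on $x$. Since $\log(x_t/\bar x_t)=\int_{t_*}^t(r_1-b_n)\,ds$, we have, for $t\le\zeta$,
\begin{align*}
x_t&=\bar x_t\big(1+O(\epsilon(t))\big),\\
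h_t&=\int_t^\zeta r_1\bar x_s\big(1+O(\epsilon(s))\big)\,ds=\frac{r_1}{\lambda_1}\bar x_t\big(1+O(\epsilon(t)\log n)\big).
\end{align*}
In the last step we used that $\bar x_se^{\lambda_1(s-\zeta)}=\bar x_\zeta\le\bar x_t\epsilon(t)$ for every $s$.

Both $h_t$ and $r_1\bar x_t/\lambda_1$ are at least $(c\bar x_t-C)^+$. The mean value theorem therefore gives
\[
\big|F(t,1)-\bar x_t\Omega(r_1\bar x_t/\lambda_1)\big|\le C\epsilon(t)(\log n)\,\bar x_t(1+\bar x_t)e^{-c\bar x_t}.
\]
Substitute $z=\bar x_t$. Then $e^{\lambda_0t}=(z/(\theta_n\xi))^\rho$ and $\epsilon(t)\le C(z^\rho\xi^{-\rho}+x/z)$. Since $\rho>0$, the error is integrable at $z=0$, and the integral in the lemma equals
\[
\frac{(\theta_n\xi)^{-\rho}}{\lambda_1}\Big[\int_{\theta_nx}^{\theta_n\xi}z^\rho\,\Omega(r_1z/\lambda_1)\,dz+O\big((\xi^{-\rho}+x)\log n\big)\Big].
\]
Extending the last integral to $(0,\infty)$ changes it by $O(x+\xi^{-\rho})$. The extended integral is a finite positive constant.
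\end{proof}

\begin{lemma}\label{lem:S}
Let $\mathcal X_n$ be the set of integer powers of $2$ in $[e^{-\lambda_1\zeta},1]$, and let
\[
\mathcal E(x)=\big(\xi^{-\rho}+x+N^{-1/2}\xi^{\rho-a/2}\big)\log n .
\]
Then
\[
\max_{x\in\mathcal X_n}\frac1{\mathcal E(x)}\Big|\frac{S(x)}{c_nN\xi^{-\rho}}-1\Big|=O_P(1).
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:F}, for $j\ge1$,
\begin{equation}\label{cons}
\begin{gathered}
j|F(t,j\pm1)-F(t,j)|+|\partial_tF(t,j)|\le C(jx_t)^{-a},\qquad 0\le F(t,1)\le Cx_te^{-x_t/4},\\
j|F(t,j\pm1)-F(t,j)|^2\le Cx_te^{-x_t/4}(jx_t)^{-a}.
\end{gathered}
\end{equation}
By \eqref{xt}, for each fixed $p>0$,
\[
\sum_{i:B_i>0}(B_i(t)x_t)^{-a}\le C\xi^{-a}\Sigma(t),\qquad \int_0^Tx_t^pe^{-x_t/4}\,dt\le C_p .
\]
With high probability $\tau=T$ and $|\gamma-\zeta|<1$. On this event, \eqref{dynkin} and the backward equation give
\[
S(x)=N\int_0^\zeta e^{\lambda_0t}F(t,1)\,dt+E_1+E_2+E_3+E_4+\mathcal M_{\gamma\wedge\tau},
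\]
where
\begin{align*}
E_1&=N\int_\zeta^\gamma e^{\lambda_0t}F(t,1)\,dt,\\
E_2&=\sum_i\big(F(\zeta,B_i(\gamma))-F(\gamma,B_i(\gamma))\big),\\
E_3&=\int_0^\gamma(\tilde b-b_n)\sum_iB_i\big(F(t,B_i+1)-F(t,B_i)\big)\,dt,\\
E_4&=n^{-\alpha}\int_0^\gamma(Z_0-Ky_0)F(t,1)\,dt .
\end{align*}

\noindent\textbf{(1)} By \eqref{xt} and \eqref{cons}, $|E_1|\le CN\xi^{-\rho}x$.

\smallskip\noindent\textbf{(2)} By \eqref{cons},
\[
|E_2|+|E_3|\le C\xi^{-a}\Big(|\gamma-\zeta|\,\Sigma(\gamma\wedge\tau)+\|\tilde b-b_n\|\int_0^\tau\Sigma(t)\,dt\Big).
\]
The expression in parentheses does not depend on $x$. It is $O_P(M^{-1/2}N\log n)$, by Theorem~\ref{thm:path}(iv), \eqref{lln} and Lemma~\ref{lem:small}. Since $M\ge N$ and $\xi\ge1$, these two terms are $O_P(N^{1/2}\xi^{-a/2}\log n)$, uniformly in $x$.

\smallskip\noindent\textbf{(3)} Let $\bar E_4=n^{-\alpha}\int_0^T|Z_0-Ky_0|F(t,1)\,dt$, which bounds $|E_4|$. By Minkowski's inequality,
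\[
(\EE\bar E_4^2)^{1/2}\le Cn^{1/2-\alpha}\int_0^Te^{\lambda_0t/2}F(t,1)\,dt\le CN^{1/2}\xi^{-\rho/2}.
\]
By \eqref{dynkinbr}, \eqref{cons} and Lemma~\ref{lem:small},
\[
\EE\mathcal M_{\gamma\wedge\tau}^2\le C\int_0^T\Big(Ne^{\lambda_0t}F(t,1)^2+x_te^{-x_t/4}\xi^{-a}\,\EE\Sigma(t\wedge\tau)\Big)dt\le CN\xi^{-a}.
\]
The set $\mathcal X_n$ has $O(\log n)$ elements. Summing these second moments over it gives
\[
\max_{x\in\mathcal X_n}\frac{\bar E_4^2+\mathcal M_{\gamma\wedge\tau}^2}{N\xi^{-a}}=O_P(\log n).
\]
Combining (1)--(3) with Lemma~\ref{lem:mean} proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clones}]
Lemma~\ref{lem:S} is uniform in $x$, so it applies to random choices of $x$. If $x$ and $2x$ belong to $\mathcal X_n$ with high probability and $\mathcal E(x)\to0$ in probability, then
\begin{equation}\label{ratio}
\log_2\frac{S(x)}{S(2x)}=\rho+O_P(\mathcal E(x)).
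\end{equation}
By Proposition~\ref{prop:obs}, with high probability the choice $x=x(z)$ gives $\xi\asymp z$ and $x\asymp zn^{-\kappa}$, for all $z$. Taking $z=e^{\sqrt{\log n}}$ shows that $\tilde\rho\to\rho$ in probability. Hence, in probability,
\[
\log_n\hat z\to\nu:=\min\Big\{\frac\kappa{1+\rho},\ \frac{1-\alpha}{4\rho-(\rho\wedge1)}\Big\}\in(0,\kappa),
\]
and $\rho\nu=\vartheta$. At $x=x(\hat z)$, the base-$n$ logarithms of the three terms of $\mathcal E(x)$ converge in probability to
\[
-\rho\nu=-\vartheta,\qquad \nu-\kappa\le-\vartheta,\qquad -\frac{1-\alpha}2+\nu\Big(\rho-\frac a2\Big)\le-\vartheta+\frac\nu2\big((\rho\wedge1)-a\big).
\]
The estimator does not depend on $a$, so we may take $a$ as close to $\rho\wedge1$ as we wish. Then \eqref{ratio} proves (i). Parts (ii) and (iii) follow from (i), Theorem~\ref{thm:four} and the identity $\lambda_0=-\rho\lambda_1$.
\end{proof}

\section{Proof of Theorem \ref{thm:impossible}}\label{app:impossible}

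\noindent\textbf{(1) Reduction to the estimation of $\rho$.}
Up to time $\gamma$ we have $X_1\le1/k$, and $X_1\to0$ uniformly in probability on bounded intervals. Together with \eqref{eta}, this shows that $\sup_{t\le\gamma}(X_0+X_1)\to1/k<z_1$ in probability. With high probability, the submodel \eqref{sub} therefore coincides up to $\gamma$ with the \emph{linear model}, in which resistant cells divide at the constant rate $\lambda_1$.

In the submodel no clone dies, and $J(\infty)=1/(\lambda_1-\lambda_0)$. Thus \eqref{sizes} gives the following limits in probability, for any value of $\kappa\rho$:
\begin{equation}\label{flat}
\frac{I_n(\gamma)}{n^{1-\alpha}}\to\frac1{|\lambda_0|},\qquad
\frac{n^\beta\bar B}{Z_\beta(\gamma)}\to\frac\rho{1+\rho},\qquad
\gamma(\hat\lambda_1-\lambda_1)\to\log\frac\rho{1+\rho}.
\end{equation}
Since $\hat\lambda_1$ is consistent, a consistent estimator of $\lambda_0$ yields one of $\rho$. By \eqref{flat}, so does an estimator of $\alpha$, $\beta$ or $\lambda_1$ with error $o_P(1/\log n)$. It suffices to show that $\rho$ cannot be estimated consistently on $\Theta$.

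Choose $\rho_1\ne\rho_2$ and compact intervals $\mathcal I_\alpha,\mathcal I_\beta,\mathcal I_\lambda$ of positive length, such that $(\alpha,\beta,-\rho_l\lambda_1,\lambda_1)\in\Theta$ for $l=1,2$ and all $(\alpha,\beta,\lambda_1)$ in their product. Give $(\alpha,\beta,\lambda_1)$ the uniform distribution on this product. Let $Q_{n,l}$ be the resulting law of $\mathcal O_n$ when $\rho=\rho_l$. We will prove that
\begin{equation}\label{tv}
d_{TV}(Q_{n,1},Q_{n,2})\to0 .
\end{equation}
By dominated convergence, a consistent estimator of $\rho$ would distinguish these two laws with error probabilities tending to zero. So \eqref{tv} proves the theorem.

\medskip\noindent\textbf{(2) Elimination of two observables.}
Since $\kappa\rho>1$, we have $\EE Z_0(\zeta-1)\to0$. With high probability, $Z_0(\gamma)=0$ and $I_n(\gamma)$ equals the total number $I$ of mutations. We may therefore work with $(\gamma,I,Z_\beta(\gamma))$ in the linear model.

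Replace the mutation rate $n^{-\alpha}$ by $\lambda_1n^{-\alpha}$. This shifts $\alpha$ by $\log_n\lambda_1$, so it changes the prior by $O(1/\log n)$ in total variation. All rates are now proportional to $\lambda_1$. Hence $\gamma=\gamma'/\lambda_1$, where $(\gamma',I,Z_\beta(\gamma))$ is independent of $\lambda_1$ and has the law of the same triple in the model with $\lambda_1=1$.

By Theorem~\ref{thm:four}, $\gamma'/\log\bar B\to1$ in probability. The variable $1/\lambda_1$ has a density, and dilations act continuously on $L^1$. We may thus replace $\gamma'/\lambda_1$ by $(\log\bar B)/\lambda_1$, at a cost $o(1)$ in the total variation of the joint law. Now $\bar B$ is a function of $(I,Z_\beta(\gamma))$. It remains to compare the two laws of this pair when $\lambda_1=1$.

\medskip\noindent\textbf{(3) A common upper bound.}
Put $\ell_\alpha=|\mathcal I_\alpha|\log n$ and $\ell_\beta=|\mathcal I_\beta|\log n$. Given $\alpha$ and $Z_0$, the variable $I$ is Poisson with mean $n^{-\alpha}\int_0^\infty Z_0$, and $Z_0$ is independent of $\alpha$. Integrating over $\alpha$ gives, for $i\ge1$,
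\[
\PP(I=i)\le\frac1{\ell_\alpha}\int_0^\infty e^{-s}\frac{s^i}{i!}\,\frac{ds}s=\frac1{i\,\ell_\alpha}.
\]

The process $Z_\beta$ is a Yule process, independent of the sensitive cells, the mutations and the mutant clones. Its initial value satisfies $\PP(Z_\beta(0)=l)\le1/(l\,\ell_\beta)$. Since $l^{-1}\binom{j-1}{l-1}=j^{-1}\binom jl$, we have for all $t\ge0$ and $j\ge1$
\[
\PP(Z_\beta(t)=j)\le\frac1{\ell_\beta}\sum_{l=1}^j\frac1l\binom{j-1}{l-1}e^{-lt}(1-e^{-t})^{j-l}\le\frac1{j\,\ell_\beta}.
\]
The expected rate of jumps into $j$ is therefore at most $1/\ell_\beta$. So the probability that $Z_\beta$ visits $j$ during a given interval $[t_1,t_2)$ is at most $(1/j+t_2-t_1)/\ell_\beta$.

Let $1\le j\le n-1$. If $Z_\beta(\gamma)=j$, then $Z_\beta$ visits $j$ during the interval on which the non-decreasing process $Z_\mu$ equals $n-j$. Given the mutation times, the length of this interval has mean at most $1/(n-j)$. Consequently, for either value of $\rho$,
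\begin{equation}\label{dom}
\PP(I=i,\ Z_\beta(\gamma)=j)\le q_n(i,j):=\frac1{\ell_\alpha\ell_\beta}\cdot\frac1i\Big(\frac1j+\frac1{n-j}\Big).
\end{equation}

\noindent\textbf{(4) The upper bound has nearly unit mass.}
Fix $\varepsilon>0$. Let $E$ be the set of pairs $i\ge1$, $1\le j\le n-1$ for which $1-\log_ni$ is within $\varepsilon$ of $\mathcal I_\alpha$ and $\log_n(ij/(n-j))$ is within $\varepsilon$ of $\mathcal I_\beta$. These two expressions are $\hat\alpha$ and $\hat\beta$. By Theorem~\ref{thm:four}, both laws $p_1,p_2$ of the pair give $E$ mass $1-o(1)$.

If $\log i$ ranges over an interval of length $\ell$, the sum of $1/i$ is at most $\ell+1$. If $\log(j/(n-j))$ ranges over an interval of length $\ell$, the sum of $1/j+1/(n-j)$ is at most $\ell+2$. Hence $q_n(E)\le1+C\varepsilon+o(1)$ for $\varepsilon\le1$. By \eqref{dom},
\[
\sum_E|p_1-p_2|\le2q_n(E)-p_1(E)-p_2(E)\le2C\varepsilon+o(1).
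\]
Letting $n\to\infty$ and then $\varepsilon\to0$ proves \eqref{tv}. \qed

\section{Proof of Proposition \ref{prop:nadir}}\label{app:nadir}

Let $t_*=\zeta/(1+\rho)$. By \eqref{w} and Proposition~\ref{prop:ode}, both $y_0(t_*)$ and $y_1(t_*)$ are of order $n^{-\kappa\rho/(1+\rho)}$. In particular $Ky_0(t_*)\to\infty$. With high probability, \eqref{doob0} gives $X_0\ge y_0(t_*)/2$ on $[0,t_*]$, and Theorem~\ref{thm:path}(i) gives $X_1\ge y_1(t_*)/2$ on $[t_*,T]$. For small $c$, the total density therefore stays above $\epsilon_n$ until $\gamma$, with high probability under $\Phi$.

The functions $\Phi$ and $\Phi_n$ agree on $[\epsilon_n,\infty)$. The two processes can thus be coupled to coincide until the total density falls below $\epsilon_n$. Hence the laws of their histories up to $\gamma$ are at total variation distance $o(1)$. The events $\{|\lambda_n^*-\lambda_1|<\epsilon_n/2\}$ and $\{|\lambda_n^*-\lambda_1-\epsilon_n|<\epsilon_n/2\}$ are disjoint, so the two error probabilities sum to at least $1-o(1)$. \qed

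\begin{thebibliography}{99}

\bibitem{AFL} A.~Ahmed, J.~Foo, and K.~Leder.
A central limit theorem for the driver site frequency spectrum. arXiv:2610.32942, 2026.

\bibitem{BEM} V.~Bansaye, X.~Erny, and S.~M\'el\'eard.
Sharp approximation and hitting times for stochastic invasion processes.
\emph{Stochastic Processes and their Applications}, 178:104458, 2024.

\bibitem{BHKK} A.~D. Barbour, K.~Hamza, H.~Kaspi, and F.~C. Klebaner.
Escape from the boundary in Markov population processes.
\emph{Advances in Applied Probability}, 47(4):1190--1211, 2015.

\bibitem{EK} S.~N. Ethier and T.~G. Kurtz.
\emph{Markov Processes: Characterization and Convergence}. Wiley, 1986.

\bibitem{FL} J.~Foo and K.~Leder.
Dynamics of cancer recurrence.
\emph{Annals of Applied Probability}, 23(4):1437--1468, 2013.

\bibitem{HW} P.~Hall and A.~H. Welsh.
Adaptive estimates of parameters of regular variation.
\emph{Annals of Statistics}, 13(1):331--341, 1985.

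\bibitem{KM} S.~Karlin and J.~McGregor.
Linear growth, birth and death processes.
\emph{Journal of Mathematics and Mechanics}, 7:643--662, 1958.

\bibitem{LSWZ} K.~Leder, R.~Sun, Z.~Wang, and X.~Zhang.
Parameter estimation from single patient, single time-point sequencing data of recurrent tumors.
\emph{Journal of Mathematical Biology}, 89(5):51, 2024.

\bibitem{LWZ} K.~Leder, Z.~Wang, and X.~Zhang.
Parameter estimation in recurrent tumor evolution with finite carrying capacity. arXiv:2510.01078, 2025.

\bibitem{NA} M.~D. Nicholson and T.~Antal.
Universal asymptotic clone size distribution for general population growth.
\emph{Bulletin of Mathematical Biology}, 78:2243--2276, 2016.

\bibitem{Sz} G.~Szeg\H{o}.
\emph{Orthogonal Polynomials}. 4th edition, American Mathematical Society, 1975.

\end{thebibliography}
\end{document}
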